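# Newton's method for sections on Riemannian manifolds: a short proof of the convergence and uniqueness theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Wang [J. Complexity 24 (2008) 423–451] obtained a curvature-free convergence criterion for Newton's method, and a uniqueness ball for the singular point, for $C^1$-sections of a rank $m$ vector bundle over a complete $m$-dimensional Riemannian manifold. They assume that the covariant derivative is invertible at the initial point and satisfies a 2-piece $L$-average Lipschitz condition, and that the first Newton step is no longer than an explicit threshold. Both theorems are proved here from one elementary lemma, under the same hypotheses, with all the error estimates and including the critical case. The simplification lies in the uniqueness theorem, whose proof becomes a single induction. It needs no invariant regions for damped steps, no restarted Newton sequences and no separate treatment of singular points on the boundary of the ball.

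*Keywords:* Newton's method; Riemannian manifold; Section; Majorizing function; Uniqueness ball

## 1. Introduction

Eigenvalue computations and constrained optimization often lead to equations whose unknown lies on a manifold. Such an equation may ask for a zero of a mapping or of a vector field. Both are instances of finding a singular point, that is, a zero, of a section of a vector bundle.

In Banach spaces, Kantorovich's theorem [8] and Smale's α-theory [11] guarantee the convergence of Newton's method from information at or near the initial point. Zabrejko and Nguen [13] let the Lipschitz constant depend on the radius, and Wang [12] placed both criteria under a Lipschitz condition with $L$-average. Concise proofs of Kantorovich's theorem in this setting are available; see Ferreira and Svaiter [7] and Lecerf and Saadé [9].

On Riemannian manifolds, Kantorovich's theorem is due to Ferreira and Svaiter [6], and an α-theory involving the injectivity radius to Dedieu, Priouret and Malajovich [4]. Alvarez, Bolte and Munier [1] gave a unified criterion free of curvature bounds. Li and Wang [10] treated sections with an arbitrary connection. Later, Argyros, George and Dass [2] refined the analysis of [10] by adding a center Lipschitz condition, and Bittencourt and Ferreira [3] used the invariant regions of [6] to obtain a robust theorem for vector fields.

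The hard part of the Riemannian theory is uniqueness. In a Banach space one shows by induction that the iterates approach every zero in the ball. On a manifold, the same computation bounds $\|v-w\|$, where $\exp_x v$ is the zero and $\exp_x w$ is the next iterate. This need not bound the distance between these points: in the hyperbolic plane, $d(\exp_xv,\exp_xw)>\|v-w\|$ whenever $v,w$ are linearly independent.

The remedy of [6], adapted in [1,10], has three stages. One first proves that certain regions are invariant under damped Newton steps. One then restarts the iteration at a point where the distance bound is attained, and propagates a chain of equalities to its limit. Finally, one argues separately for zeros inside the ball and on its boundary.

The present paper gives a proof of the main theorems of [10] (Theorems 4.1 and 4.2 there) without these stages. Two ideas of [6] are retained: the intermediate value theorem is applied along a Newton step, and equality in the triangle inequality is used to force collinearity. The change is in the vectors compared. At the intermediate point, the earlier proof shows that a *new* Newton step points at the zero. We show that the *unfinished part of the current step* does so, which completes the induction at once. The majorizing function is that of [12], and the convergence argument is the classical one.

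Section 2 fixes notation and Section 3 contains the lemma. The two theorems are proved in Section 4 and specialized in Section 5. The last section compares the proof with the earlier ones.

## 2. Notions and preliminaries

Let $M$ be a connected complete $m$-dimensional Riemannian manifold with distance $d$. We write $\mathbf B(p,r)$ and $\overline{\mathbf B(p,r)}$ for the open and closed balls, and $l(c)$ for the length of a curve $c$. By the Hopf–Rinow theorem [5], geodesics extend to $\mathbb R$, the metric space $(M,d)$ is complete, and for any $x,q\in M$ there is $v\in T_xM$ with $\exp_xv=q$ and $\|v\|=d(x,q)$. Constant curves count as geodesics.

Let $E\to M$ be a vector bundle of rank $m$ with a linear connection $\mathrm D$. No metric on $E$ is assumed. Let $\xi$ be a $C^1$-section, with covariant derivative $\mathrm D\xi(x):T_xM\to E_x$. Throughout, $p_0\in M$ is a point at which $\mathrm D\xi(p_0)$ is invertible.

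Parallel transport along $c$ from $x$ to $y$ is denoted by $\mathcal P_{c,y,x}$ in $E$, and by $P_{c,y,x}$ in $TM$ with the Levi-Civita connection. The latter is an isometry. We omit $c$ when it is a minimizing geodesic joining $p_0$ to another point; that geodesic may be chosen arbitrarily.

If $\eta$ is a $C^1$-section along $c$, then

$$
\frac{\mathrm d}{\mathrm du}\,\mathcal P_{c,c(t),c(u)}\,\eta(u)=\mathcal P_{c,c(t),c(u)}\,\mathrm D_{c'(u)}\eta. \tag{2.1}
$$

Indeed, in a parallel frame along $c$, both sides are obtained by differentiating the coordinates of $\eta$.

Define the linearization $\Xi:TM\to E$ and, where $\mathrm D\xi(x)$ is invertible, the Newton vector $N(x)$ by

$$
\Xi(z):=\xi(x)+\mathrm D\xi(x)z\quad(z\in T_xM),\qquad N(x):=-\mathrm D\xi(x)^{-1}\xi(x). \tag{2.2}
$$

The map $\Xi$ is continuous, and $\Xi(z)=\mathrm D\xi(x)(z-N(x))$ whenever $N(x)$ is defined. Newton's method is

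$$
p_{n+1}=\exp_{p_n}N(p_n),\qquad n=0,1,\ldots. \tag{2.3}
$$

## 3. Auxiliary results

Let $L$ be a positive nondecreasing integrable function on $[0,R]$ with $\int_0^R(R-u)L(u)\,\mathrm du\ge R$. The following hypothesis is that of [10].

**Definition 3.1.** Let $0<r\le R$. We say that $\mathrm D\xi(p_0)^{-1}\mathrm D\xi$ satisfies the *2-piece $L$-average Lipschitz condition* in $\mathbf B(p_0,r)$ if

$$
\big\|\mathrm D\xi(p_0)^{-1}\mathcal P_{c_1,p_0,p}\big(\mathcal P_{c_2,p,q}\mathrm D\xi(q)P_{c_2,q,p}-\mathrm D\xi(p)\big)\big\|\le\int_{l(c_1)}^{l(c_1)+l(c_2)}L(u)\,\mathrm du \tag{3.1}
$$

whenever $c_1$ is a minimizing geodesic from $p_0$ to $p$, $c_2$ is a geodesic from $p$ to $q$, and $l(c_1)+l(c_2)<r$.

The assumption on $R$ gives $\int_0^RL>1$, so we may define $r_0\in(0,R)$ and $b$ by

$$
\int_0^{r_0}L(u)\,\mathrm du=1,\qquad b:=\int_0^{r_0}uL(u)\,\mathrm du. \tag{3.2}
$$

Put $\beta:=\|N(p_0)\|$. As in [10], we take $\beta>0$; for $\beta=0$ see Remark 4.1. The majorizing function and its tangent lines are

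$$
h(t):=\beta-t+\int_0^tL(u)(t-u)\,\mathrm du,\qquad H(t,T):=h(t)+h'(t)(T-t). \tag{3.3}
$$

Newton's sequence for $h$ is given by

$$
t_0=0,\qquad H(t_n,t_{n+1})=0. \tag{3.4}
$$

The next facts are standard (cf. [12]).

**Proposition 3.1.** *Let $0<\beta\le b$. Then $h$ has exactly one zero $r_1$ in $(0,r_0]$ and exactly one zero $r_2$ in $[r_0,R)$. It is positive on $[0,r_1)$ and negative on $(r_1,r_2)$. The sequence $\{t_n\}$ is well defined and increases strictly to $r_1$.*

**Proof.** The derivative $h'(t)=-1+\int_0^tL$ is strictly increasing and vanishes at $r_0$. Moreover $h(0)>0$, $h(r_0)=\beta-b\le0$ and $h(R)\ge\beta>0$. This proves the assertions about $h$.

If $0\le t_n<r_1$, strict convexity gives $H(t_n,t_n)>0=h(r_1)>H(t_n,r_1)$, so $t_n<t_{n+1}<r_1$. Thus $\{t_n\}$ converges. Its limit is $r_1$ because $h(t_n)=|h'(t_n)|(t_{n+1}-t_n)\to0$. □

The lemma below says that, along a geodesic, the tangent lines of $\xi$ vary no more than those of $h$.

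**Lemma 3.1.** *Assume the condition of Definition 3.1 in $\mathbf B(p_0,r)$. Let $d(p_0,p)\le t<r$ and $t\le s\le r$. Let $c$ be a geodesic with $c(t)=p$ and $\|c'\|\le\lambda\le1$, and put*

$$
Q_u:=\mathrm D\xi(p_0)^{-1}\mathcal P_{p_0,p}\mathcal P_{c,p,c(u)}:E_{c(u)}\to T_{p_0}M.
$$

(i) *If $s<r_0$, then $\mathrm D\xi(c(s))$ is invertible and*

$$
|h'(s)|\,\|z-N(c(s))\|\le\|Q_s\Xi(z)\|\qquad\text{for each }z\in T_{c(s)}M. \tag{3.5}
$$

(ii) *For each $T\ge s$,*

$$
\big\|Q_s\Xi\big((T-s)c'(s)\big)-Q_t\Xi\big((T-t)c'(t)\big)\big\|\le\lambda^2\big(H(s,T)-H(t,T)\big). \tag{3.6}
$$

**Proof.** Let $\delta:=d(p_0,p)$, and consider the operators $A(u):=Q_u\mathrm D\xi(c(u))P_{c,c(u),p}P_{p,p_0}$ on $T_{p_0}M$. Condition (3.1) with a constant first piece gives $\|A(t)-I\|\le\int_0^\delta L\le1+h'(t)$. For $t\le u<r$, condition (3.1) and the monotonicity of $L$ give

$$
\|A(u)-A(t)\|\le\int_\delta^{\delta+\lambda(u-t)}L=\lambda\int_t^uL\big(\delta+\lambda(\tau-t)\big)\,\mathrm d\tau\le\lambda\big(h'(u)-h'(t)\big). \tag{3.7}
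$$

By continuity, this also holds for $u=r$.

(i) Adding the two bounds gives $\|A(s)-I\|\le1+h'(s)=1-|h'(s)|$. Since the transports $P$ are isometries, it follows that

$$
\|Q_s\mathrm D\xi(c(s))y\|\ge|h'(s)|\,\|y\|\qquad\text{for each }y\in T_{c(s)}M.
$$

Hence $\mathrm D\xi(c(s))$ is injective, and so invertible. Now take $y=z-N(c(s))$.

(ii) Put $f(u):=Q_u\xi(c(u))$. By (2.1), we have $Q_u\Xi((T-u)c'(u))=f(u)+(T-u)f'(u)$. Since $c'$ is parallel, we also have $f'(u)=A(u)P_{p_0,p}c'(t)$. Thus (3.7) yields

$$
\|f'(u)-f'(t)\|\le\lambda^2\big(h'(u)-h'(t)\big)\qquad(t\le u\le s).
$$

Every $C^1$-function $g$ satisfies

$$
\big[g(s)+(T-s)g'(s)\big]-\big[g(t)+(T-t)g'(t)\big]=\int_t^s\big(g'(u)-g'(t)\big)\,\mathrm du+(T-s)\big(g'(s)-g'(t)\big).
$$

Comparing the right-hand sides for $g=f$ and $g=h$ proves (3.6). □

## 4. Convergence criterion and uniqueness ball

We parametrize the Newton step from $p_n$ to $p_{n+1}$ by the corresponding scalar step:

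$$
\sigma_n(s):=\exp_{p_n}\Big(\frac{s-t_n}{t_{n+1}-t_n}N(p_n)\Big),\qquad t_n\le s\le t_{n+1}.
$$

The residual at its end is measured by

$$
\rho_{n+1}:=\big\|\mathrm D\xi(p_0)^{-1}\mathcal P_{p_0,p_n}\mathcal P_{\sigma_n,p_n,p_{n+1}}\xi(p_{n+1})\big\|.
$$

**Theorem 4.1** ([10, Theorem 4.1]). *Let $0<\beta\le b$, and let $\mathrm D\xi(p_0)^{-1}\mathrm D\xi$ satisfy the 2-piece $L$-average Lipschitz condition in $\mathbf B(p_0,r_1)$. Then the sequence (2.3) is well defined and converges to a singular point $p^*\in\overline{\mathbf B(p_0,r_1)}$ of $\xi$. Moreover,*

$$
\rho_n\le\frac{t_{n+1}-t_n}{t_n-t_{n-1}}\,\rho_{n-1}\qquad(n\ge2), \tag{4.1}
$$

$$
\|N(p_n)\|\le\frac{t_{n+1}-t_n}{t_n-t_{n-1}}\,\|N(p_{n-1})\|\qquad(n\ge1), \tag{4.2}
$$

$$
d(p_{n+1},p_n)\le t_{n+1}-t_n,\qquad d(p_n,p^*)\le r_1-t_n\qquad(n\ge0). \tag{4.3}
$$

**Proof.** We show by induction that $d(p_0,p_n)\le t_n$, that $\mathrm D\xi(p_n)$ is invertible, and that the speed

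$$
\lambda_n:=\frac{\|N(p_n)\|}{t_{n+1}-t_n}=\frac{|h'(t_n)|\,\|N(p_n)\|}{h(t_n)}
$$

of $\sigma_n$ is at most $1$. This holds for $n=0$, with $\lambda_0=1$.

Suppose it holds for $n$. Then $d(p_0,p_{n+1})\le t_{n+1}<r_1$. Apply Lemma 3.1 with $c=\sigma_n$, $t=t_n$, $s=T=t_{n+1}$ and $\lambda=\lambda_n$. The terms at $t$ in (3.6) vanish:

$$
\Xi\big((t_{n+1}-t_n)\sigma_n'(t_n)\big)=\Xi(N(p_n))=0,\qquad H(t_n,t_{n+1})=0. \tag{4.4}
$$

By the lemma, $\mathrm D\xi(p_{n+1})$ is invertible, and (3.5) with $z=0$ and (3.6) give

$$
\lambda_{n+1}\le\frac{\rho_{n+1}}{h(t_{n+1})}\le\lambda_n^2\le\lambda_n. \tag{4.5}
$$

This completes the induction and proves (4.2). For $n\ge2$, (4.5) also gives

$$
\frac{\rho_n}{h(t_n)}\le\lambda_{n-1}\le\frac{\rho_{n-1}}{h(t_{n-1})}.
$$

This implies (4.1), because $h(t_n)=|h'(t_n)|(t_{n+1}-t_n)$ and $|h'(t_n)|$ decreases.

Finally, $d(p_{n+1},p_n)\le\|N(p_n)\|\le t_{n+1}-t_n$. Hence $\{p_n\}$ is a Cauchy sequence, and its limit $p^*$ satisfies (4.3). Since $\|N(p_n)\|\to0$, passing to the limit in $\Xi(N(p_n))=0$ gives $\xi(p^*)=0$. □

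**Theorem 4.2** ([10, Theorem 4.2]). *Let $0<\beta\le b$. Take $r\in[r_1,r_2)$ if $\beta<b$, and $r=r_1$ if $\beta=b$. Let $\mathrm D\xi(p_0)^{-1}\mathrm D\xi$ satisfy the 2-piece $L$-average Lipschitz condition in $\mathbf B(p_0,r)$. Then the point $p^*\in\overline{\mathbf B(p_0,r_1)}$ of Theorem 4.1 is the only singular point of $\xi$ in $\overline{\mathbf B(p_0,r)}$.*

**Proof.** Let $\xi(q)=0$ and $d(p_0,q)\le r$. It suffices to prove

$$
d(p_n,q)\le r_1-t_n\qquad(n\ge0), \tag{4.6}
$$

since then $q=\lim p_n=p^*$.

We first apply the lemma to a geodesic ending at $q$. Suppose that $d(p_0,x)\le t<\min\{r,r_0\}$, that $\exp_xv=q$, and that $T:=t+\|v\|\le r$. Take a unit speed geodesic $c$ with $c(t)=x$ and $(T-t)c'(t)=v$, so that $\xi(c(T))=0$. Then (3.5) with $s=t$, followed by (3.6) with $s=T$, gives

$$
|h'(t)|\,\|v-N(x)\|\le\|Q_t\Xi(v)\|\le h(T)-H(t,T). \tag{4.7}
$$

For $x=p_0$, $t=0$ and $T=\|v\|=d(p_0,q)$, this yields $T-\beta\le h(T)-\beta+T$, that is, $h(T)\ge0$. As $h<0$ on $(r_1,r]$, we get $T\le r_1$. This is (4.6) for $n=0$.

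Suppose that (4.6) holds for $n$ and fails for $n+1$. By the intermediate value theorem, there is $s\in[t_n,t_{n+1})$ such that $x:=\sigma_n(s)$ satisfies $d(x,q)=r_1-s$. Choose $v\in T_xM$ with $\exp_xv=q$ and $\|v\|=r_1-s$. Let

$$
w:=(t_{n+1}-s)\,\sigma_n'(s)
$$

be the unfinished part of the step, so that $\exp_xw=p_{n+1}$. Since $\lambda_n\le1$, we have $\|w\|\le t_{n+1}-s$ and $d(p_0,x)\le s$.

Apply (3.5) and (3.6) to $\sigma_n$ with $t=t_n$, $T=t_{n+1}$, $\lambda=1$ and $z=w$. In view of (4.4), they give

$$
|h'(s)|\,\|w-N(x)\|\le H(s,t_{n+1}).
$$

On the other hand, (4.7) with $t=s$ and $T=r_1$ gives

$$
|h'(s)|\,\|v-N(x)\|\le-H(s,r_1).
$$

The right-hand sides add up to $|h'(s)|(r_1-t_{n+1})$, and $h'(s)\ne0$ because $s<r_1\le r_0$. Therefore

$$
\|v-w\|\le r_1-t_{n+1}. \tag{4.8}
$$

It follows that $\|v-w\|+\|w\|\le r_1-s=\|v\|$. This is equality in the triangle inequality of the Euclidean space $T_xM$, so $w=\theta v$ for some $\theta\in[0,1]$. Thus $p_{n+1}$ lies on the geodesic $\tau\mapsto\exp_x(\tau v)$ from $x$ to $q$, and

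$$
d(p_{n+1},q)\le(1-\theta)\|v\|=\|v-w\|\le r_1-t_{n+1}.
$$

This contradiction proves (4.6). □

**Remark 4.1.** If $\beta=0$, then $p_0$ is a singular point, the iteration is stationary and $r_1=0$. The argument for $n=0$ above already gives uniqueness.

## 5. Kantorovich's condition and the γ-condition

We record the two standard special cases, both given in [10, Section 5]. In each, $c_1$ and $c_2$ range over the geodesics of Definition 3.1, and either $r=r_1$ or $r_1<r<r_2$.

**Corollary 5.1.** *Let $0<K\beta\le\frac12$ and $r_{1,2}=(1\mp\sqrt{1-2K\beta})/K$. If the left-hand side of (3.1) is at most $K\,l(c_2)$ whenever $l(c_1)+l(c_2)<r$, then the conclusions of Theorems 4.1 and 4.2 hold with $h(t)=\beta-t+Kt^2/2$.*

**Proof.** Take $L\equiv K$ and $R=2/K$, so that $b=1/(2K)$. □

For a $C^2$-section, write $\mathcal D^2\xi(Y,X):=\mathrm D_X\mathrm D_Y\xi-\mathrm D_{\nabla_XY}\xi$, where $\nabla$ is the Levi-Civita connection.

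**Corollary 5.2.** *Let $\xi$ be of class $C^2$, let $0<\alpha:=\beta\gamma\le3-2\sqrt2$, and let $r_{1,2}=\big(1+\alpha\mp\sqrt{(1+\alpha)^2-8\alpha}\big)/(4\gamma)$. Suppose that*

$$
\big\|\mathrm D\xi(p_0)^{-1}\mathcal P_{c_1,p_0,p}\mathcal P_{c_2,p,q}\mathcal D^2\xi(q)\big\|\le\frac{2\gamma}{\big(1-\gamma(l(c_1)+l(c_2))\big)^3}
$$

*whenever $l(c_1)+l(c_2)<r$. Then the conclusions of Theorems 4.1 and 4.2 hold with $h(t)=\beta-t+\gamma t^2/(1-\gamma t)$.*

**Proof.** Take $L(u)=2\gamma/(1-\gamma u)^3$ and $R=1/(2\gamma)$, so that $b=(3-2\sqrt2)/\gamma$. Let $Y$ be a parallel vector field along $c_2$. By (2.1), the derivative of $\mathcal P_{c_2,p,c_2(u)}\mathrm D\xi(c_2(u))Y(u)$ is $\mathcal P_{c_2,p,c_2(u)}\mathcal D^2\xi(Y(u),c_2'(u))$. Integrating along $c_2$ gives (3.1). □

## 6. Concluding remark

The theorems above are those of Li and Wang, and the contribution here is the proof of uniqueness. The case $s=T$ of (3.6) is the familiar bound on the linearization error. For vector fields it appears with the factor $\lambda^2$ in [3, Lemma 4], and [3, Lemma 5] contains the resulting inequality $\lambda_{n+1}\le\lambda_n^2$. Estimate (4.7) and the case $n=0$ of (4.6) also follow known arguments (cf. [7, Section 4] and [10]).

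What shortens the proof is allowing $s<T$ in (3.6). This costs one extra term in a calculus identity and leads directly to (4.8). It makes the following parts of [10] unnecessary; their counterparts in [1,6] are listed as identified in [10].

1. The invariance of the majorant inequalities under damped Newton steps, which requires a second perturbation estimate for the inverse: the damped case of [10, Lemma 3.2], [6, Lemma 3.7] and [1, Lemma 4.3].
2. The convergence of restarted Newton sequences and the propagation of equalities along them: [10, Proposition 3.2 and Lemma 3.3], [6, Lemma 3.8 and Corollary 3.9] and [1, Lemmas 4.4 and 4.5].
3. The separate arguments for $d(p_0,q)=r_1$ and $d(p_0,q)<r_1$ in the proof of [10, Theorem 4.2], which adapts [6, Lemma 3.11].

The inductive step for (4.6) takes the place of all three. We know of no earlier proof of the curvature-free uniqueness theorem that avoids them.

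## References

[1] F. Alvarez, J. Bolte, J. Munier, A unifying local convergence result for Newton's method in Riemannian manifolds, Found. Comput. Math. 8 (2008) 197–226.

[2] I.K. Argyros, S. George, B.K. Dass, On the semilocal convergence of Newton's method for sections on Riemannian manifolds, Asian-Eur. J. Math. 7 (2014), doi:10.1142/S1793557114500077.

[3] T. Bittencourt, O.P. Ferreira, Robust Kantorovich's theorem on Newton's method under majorant condition in Riemannian manifolds, arXiv:1505.05573.

[4] J.P. Dedieu, P. Priouret, G. Malajovich, Newton's method on Riemannian manifolds: covariant alpha theory, IMA J. Numer. Anal. 23 (2003) 395–419.

[5] M.P. do Carmo, Riemannian Geometry, Birkhäuser, Boston, 1992.

[6] O.P. Ferreira, B.F. Svaiter, Kantorovich's theorem on Newton's method in Riemannian manifolds, J. Complexity 18 (2002) 304–329.

[7] O.P. Ferreira, B.F. Svaiter, Kantorovich's theorem on Newton's method, arXiv:1209.5704.

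[8] L.V. Kantorovich, G.P. Akilov, Functional Analysis, Pergamon, Oxford, 1982.

[9] G. Lecerf, J. Saadé, A short survey on Kantorovich-like theorems for Newton's method, ACM Commun. Comput. Algebra 50 (2016) 1–11.

[10] C. Li, J.H. Wang, Newton's method for sections on Riemannian manifolds: Generalized covariant α-theory, J. Complexity 24 (2008) 423–451.

[11] S. Smale, Newton's method estimates from data at one point, in: The Merging of Disciplines: New Directions in Pure, Applied and Computational Mathematics, Springer, New York, 1986, pp. 185–196.

[12] X.H. Wang, Convergence of Newton's method and inverse function theorem in Banach space, Math. Comp. 68 (1999) 169–186.

[13] P.P. Zabrejko, D.F. Nguen, The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates, Numer. Funct. Anal. Optim. 9 (1987) 671–684.
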